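# Clipping Sets the Rate: Sharp Last-Iterate Guarantees for Neural PPO-Clip

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural PPO-Clip is known to approach a globally optimal policy at the min-iterate rate $O(1/\sqrt T)$, with step sizes so small that the clip is eventually never triggered. We analyze the algorithm with a constant step size and an inner loop long enough for the clip to act. Under the same concentrability assumption, and up to network errors, its last iterate is $\delta$-optimal after $O\big(\log^2(1/\delta)/(\epsilon(1-\gamma))\big)$ policy updates instead of $O(\delta^{-2})$, where $\epsilon$ is the clipping range. The number of updates falls to $O(\log(1/\delta)\log\log(1/\delta))$ for a family of power classifiers. It falls to $O(\log(1/\delta))$ for the subtraction classifier, under stronger conditions on the critic and the state distributions. We prove lower bounds matching all three orders in $\delta$, and show that a small uniform mixture removes the assumption that the iterates cover the optimal actions. Finally, we show that the unclipped update cannot essentially beat $1/T$ when the critic is accurate only on-policy.

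## 1 Introduction

Proximal Policy Optimization with a clipped objective (PPO-Clip; Schulman et al. 2017) alternates between evaluating a policy and taking many optimization steps on a surrogate loss. The purpose of the clip is to make those repeated steps safe.

Huang et al. (2024) gave the first global guarantee for a neural version of the method. They write the surrogate as a hinge loss, minimize it by $K$ steps of entropic mirror descent (EMDA), and fit the result with a network. Their main theorem gives an $O(1/\sqrt T)$ bound on the best of the first $T$ iterates, with step size $\eta=T^{-1/2}$ and fixed $K$. For bounded advantages and large $T$, such steps never reach the clipping threshold.

Later work obtains linear rates for regularized tabular objectives (Dai et al. 2025; Dai, Liu, and Wen 2026), stationarity guarantees (Jin, Li, and Wang 2024; Döring et al. 2026), and polynomial bounds for KL-regularized PPO in contextual bandits (A. Huang et al. 2026). Unclipped mirror descent converges linearly under function approximation when the data also cover the actions of the *next* policy (Yuan et al. 2023; Alfano, Yuan, and Rebeschini 2023). Appendix E gives details. These results leave a question open: *How fast does unregularized Neural PPO-Clip converge when the clip is active?*

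We show that the answer is determined by a *recovery time*, the number of updates the clipping rule needs to make an unlikely action likely. Each such period accomplishes one damped step of value iteration.

**Our Contributions.**

- We prove a last-iterate bound for a family of classifiers that contains both of those for which Huang et al. (2024) derive rates (Theorem 1). For standard PPO-Clip, the optimization error improves from $O(1/\sqrt T)$ to $\exp(-\Omega(\sqrt{\epsilon(1-\gamma)T}))$. The other classifiers attain $\exp(-\Omega(T/\log T))$ and $\exp(-\Omega(T))$ (Corollary 1).
- With a small uniform mixture, these rates hold under a coverage condition on the MDP alone (Corollary 2).
- We prove matching lower bounds (Theorem 2), and show that the unclipped update needs exponentially more iterations under the same assumptions (Theorem 3).

## 2 Preliminaries

**Markov Decision Processes.** Let $(\mathcal S,\mathcal A,\mathcal P,R,\gamma,\mu)$ be a discounted MDP with finite $\mathcal A$ and possibly infinite $\mathcal S$. Put $H=1/(1-\gamma)$. We scale rewards to lie in $[0,1-\gamma]$, so that $V^\pi,Q^\pi\in[0,1]$, and write $A^\pi=Q^\pi-V^\pi$. If $P^\pi$ is the state transition kernel of $\pi$, its visitation distributions are
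$$\nu_\pi=(1-\gamma)\mu(I-\gamma P^\pi)^{-1},\qquad \sigma_\pi=\nu_\pi\pi .$$
A star refers to a fixed optimal policy $\pi^*$, and a subscript $t$ to the iterate $\pi_t$. The initial policy $\pi_0$ is uniform. Following Huang et al. (2024), let $\mathcal L(\pi)=\mathbb E_{\nu^*}[V^\pi]$. We call $\pi$ *$\delta$-optimal* if $\mathcal L(\pi^*)-\mathcal L(\pi)\le\delta$, in expectation when $\pi$ is random.

**Neural Networks.** The critic $Q_{\omega_t}$ is a network whose output is truncated to $[0,1]$, which cannot increase its error. The estimated advantage is
$$A_{\omega_t}(s,a)=Q_{\omega_t}(s,a)-\langle\pi_t(\cdot|s),Q_{\omega_t}(s,\cdot)\rangle .$$
The architecture enters our main theorem only through approximation errors.

**Notations.** The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ display only the dependence on $\delta$, up to powers of $\log(1/\delta)$.

## 3 Generalized PPO-Clip Objectives

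Let $\ell(y,f,\epsilon)=\max\{0,\epsilon-yf\}$ be the hinge loss. Huang et al. (2024) generalize PPO-Clip by varying the weight and the classifier $f$ in this loss. Fix $\epsilon\in(0,1]$ and $\kappa\in[0,1]$. At a state with current action distribution $p$ and estimated advantages $A$, we use
$$L_\kappa(q)=\sum_a p(a)^\kappa|A(a)|\;\ell\Big(\operatorname{sign}A(a),\ \frac{q(a)-p(a)}{p(a)^\kappa},\ \epsilon\Big).$$
We take its subgradient to be
$$g_a(q)=-A(a)\,\mathbf 1\big\{(q(a)-p(a))\operatorname{sign}A(a)<\epsilon\,p(a)^\kappa\big\}.\tag{1}$$

The case $\kappa=1$ is standard PPO-Clip, and $\kappa=0$ is PPO-Clip-sub. In both cases (1) is the gradient used in Appendix D of Huang et al. (2024). We call the intermediate cases *power classifiers*. They give unlikely actions a wider clipping range, an idea that appears in Wang et al. (2019).

## 4 Tabular PPO-Clip

### 4.1 Direct Policy Parameterization

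Consider one state. Let $p$ have full support, and let $A$ satisfy $\langle p,A\rangle=0$ and $|A|\le1$. EMDA (Beck and Teboulle 2003) starts from $q_0=p$ and sets
$$q_{k+1}(a)\propto q_k(a)\exp(-\eta g_a(q_k)),\qquad k=0,\dots,K-1.\tag{2}$$
Write $\Lambda=K\eta$. Because of the normalization in (2), a clipped action can keep moving, possibly far outside the clipping range. The update nevertheless has two properties that hold however long the inner loop runs.

**Proposition 1 (EMDA Target Policy).** *Let $\eta\le\epsilon/4$ and $\Lambda\ge1$. Put $q=q_K$ and $G=\langle q,A\rangle$. Then $0\le G\le1$, and the following hold.*

*(i) Stability. We have $q(a)\le12\Lambda p(a)^\kappa$ for all $a$, and every $f$ with $\langle p,f\rangle=0$ satisfies*
$$\langle q,f\rangle^2\le12\Lambda G\sum_ap(a)^\kappa f(a)^2 .$$

*(ii) Growth. Let $\Phi(z)=z+\frac\epsilon2z^\kappa$. If $A(a)=x>0$, then*
$$q(a)\ge\Big(1-\frac{2G}{x}\Big)\min\big\{\Phi(p(a)),\ p(a)e^{\Lambda x/2}\big\}.$$

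The proof is in Appendix A. For $\kappa=1$, part (i) says that $\chi^2(q\|p)\le12\Lambda G$. Thus the estimated gain $G$ controls the sensitivity of the update to on-policy critic errors. Part (ii) says that a sufficiently good action moves by a fixed fraction of its clipping range, unless the update already gains a comparable amount.

### 4.2 Recovery Time

For $y\in(0,1]$, define $N_\kappa(y)=\min\{n:\Phi^n(y)>4\}$, where $\Phi^n$ is the $n$-fold iterate of $\Phi$.

**Proposition 2 (Recovery Time).** *We have*
$$N_1(y)\le1+\frac{3\log(4/y)}{\epsilon},\qquad N_0(y)\le\Big\lceil\frac8\epsilon\Big\rceil,$$
$$N_\kappa(y)\le4+\frac{\log\log(4/y)+16/\epsilon}{1-\kappa}\qquad(0<\kappa<1).$$

## 5 Neural PPO-Clip

### 5.1 EMDA-Based Policy Search

Iteration $t$ of Neural PPO-Clip has three steps.

1. Fit the critic $Q_{\omega_t}$.
2. Define the target $\widehat\pi_{t+1}(\cdot|s)$ as the output of (2) with $p=\pi_t(\cdot|s)$ and $A=A_{\omega_t}(s,\cdot)$.
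3. Fit a full-support actor $\pi_{t+1}$ to this target.

**Policy Evaluation.** Let $e_t=A_{\omega_t}-A^{\pi_t}$ and
$$\xi_\kappa=\max_{t<T}\ \mathbb E\,\mathbb E_{\nu_t}\Big[\sum_a\pi_t(a|s)^\kappa e_t(s,a)^2\Big],$$
where the outer expectation is over the randomness of the algorithm. Then $\xi_1$ is the on-policy mean squared error used by Huang et al. (2024). Since $|e_t|\le2$, the Hölder and Jensen inequalities give
$$\xi_1\le\xi_\kappa\le(4|\mathcal A|)^{1-\kappa}\xi_1^{\kappa}\qquad(\kappa>0).\tag{3}$$

**Policy Improvement.** We measure the actor error by
$$\zeta_t(s)=1-\min_a\frac{\pi_{t+1}(a|s)}{\widehat\pi_{t+1}(a|s)},\qquad \zeta=\max_{t<T}\mathbb E\,\mathbb E_{\nu_t}[\zeta_t].$$
This is controlled by the regression error of Huang et al. (2024). Suppose that $\pi_{t+1}\propto\exp(f_{\theta_{t+1}}/\tau_{t+1})$, and that $f_{\theta_{t+1}}$ fits the target energy with mean squared error $\epsilon_f$ under $\nu_t\pi_0$. A logit error of at most $u$ at a state gives $\zeta_t\le1-e^{-2u}\le2u$ there. Hence $\mathbb E_{\nu_t}\zeta_t\le2\tau_{t+1}^{-1}\sqrt{|\mathcal A|\epsilon_f}$.

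**Assumption 1 (Concentrability).** Almost surely, for all $t$,
$$\nu^*\le C_\infty\mu,\qquad \mathbb E_{\sigma_t}\big[(d\sigma^*/d\sigma_t)^2\big]\le\Psi^2 .$$

Assumption 5 of Huang et al. (2024) implies this with $\Psi^2=\psi^{*2}+C_\infty$. Indeed, $d\nu^*/d\nu_t$ is the conditional mean of $d\sigma^*/d\sigma_t$ given $s$, its second moment is at most $C_\infty$, and their $\psi^*$ bounds the $L_2$ norm of the difference.

We also let $C_1\in[1,\infty]$ be a constant with $\nu_{t+1}\le C_1\nu_t$ for all $t$. The value $C_1=\infty$ is allowed and imposes no condition. Define
$$\mathcal E(x)=\min\Big\{C_1x,\ \ 2H\inf_{k\in\mathbb N,\,B\ge1}\big(B^kx+24k|\mathcal A|\Lambda B^{-\kappa}+2\gamma^k\big)\Big\},$$
omitting the first entry when $C_1=\infty$. This function is concave and nondecreasing. It tends to zero with $x$ if $C_1<\infty$. It also does so if $\kappa>0$: choose first $k$ and then $B$ large.

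### 5.2 Convergence Guarantee of Neural PPO-Clip

Active clipping gives different actions different effective step sizes, which obstructs the usual telescoping of KL divergences. We instead follow each state-action pair over a window of one recovery time. The supporting lemmas and the proof are in Appendix B.

**Theorem 1 (General Last-Iterate Rate).** *Suppose that Assumption 1 holds, $\eta\le\epsilon/4$ and $\Lambda\ge1$. Let $y\in(0,1]$, let $N=N_\kappa(y)$, and let $J$ be a positive integer with $JN\le T$. Then*
$$
\begin{aligned}
\mathbb E[\mathcal L(\pi^*)-\mathcal L(\pi_T)]\le C_\infty\Big[\,&e^{-J/(9H)}+HJ\Psi\sqrt{|\mathcal A|y}+\frac{2H\log(5/y)}{\Lambda}\\
&+HJN\Big(\Psi\sqrt{\xi_1}+2C_\infty H\,\mathcal E(6\Lambda\xi_\kappa+\zeta)\Big)\Big].
\end{aligned}\tag{4}
$$

The second line is the network error. The parameters $J$ and $y$ belong only to the analysis, so this error does not accumulate as $T$ grows.

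**Corollary 1 (Global Convergence of Neural PPO-Clip).** *For $\delta\in(0,1/2]$, set*
$$J=\Big\lceil9H\log\frac{4C_\infty}\delta\Big\rceil,\quad y=\frac1{|\mathcal A|}\Big(\frac{\delta}{4C_\infty HJ\Psi}\Big)^2,\quad\eta=\frac\epsilon4,\quad K=\Big\lceil\frac{8C_\infty H\log(5/y)}{\eta\delta}\Big\rceil .$$
*Suppose that Assumption 1 holds, together with one of the following conditions:*

*(a) $\kappa>0$, and $\xi_1,\zeta$ are below a positive threshold depending only on $\delta,\kappa,\epsilon,\gamma,|\mathcal A|,C_\infty,\Psi$;*

*(b) $C_1<\infty$, and $\xi_\kappa,\zeta$ are below thresholds of order $\tilde\Theta(\delta^2)$ and $\tilde\Theta(\delta)$, respectively.*

*Then $\pi_T$ is $\delta$-optimal for every $T\ge T_\delta:=JN_\kappa(y)$. With $L_1=\log(4C_\infty/\delta)$ and $L_2=\log(4C_\infty H\Psi|\mathcal A|/\delta)$, the number of updates is as follows.*

| Classifier | $T_\delta$ |
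|---|---|
| Standard PPO-Clip ($\kappa=1$) | $O(HL_1L_2/\epsilon)$ |
| Power ($0<\kappa<1$) | $O\big(HL_1(1/\epsilon+\log L_2)/(1-\kappa)\big)$ |
| PPO-Clip-sub ($\kappa=0$) | $O(HL_1/\epsilon)$ |

Case (a) needs no coverage beyond that assumed by Huang et al. (2024). The concentrability coefficients enter $T_\delta$ only through logarithms. The price is $K=\tilde O(1/\delta)$ EMDA steps per update. These are closed-form operations that use no new samples.

The coefficient $\Psi$ is a property of the run, and it can deteriorate as $K$ grows. The next result removes it.

**Corollary 2 (No Assumption on the Iterates).** *Suppose that $\nu_\pi\le C\mu$ for every policy $\pi$, and fix $\kappa\in[0,1]$. Use the actor $\pi_{t+1}=(1-\rho)\widehat\pi_{t+1}+\rho\pi_0$ with a suitable $\rho=\tilde\Theta(\delta)$. If $\xi_1$ is below a threshold of order $\tilde\Theta(\delta^3)$, then the conclusion of Corollary 1 holds with $C_\infty=CH$ and $L_2=O(\log(4CH|\mathcal A|/(\epsilon\delta)))$.*

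Every finite MDP with uniform $\mu$ satisfies this hypothesis with $C=|\mathcal S|$.

To count samples, we need a guarantee for the critic. For TD with $T_{\rm upd}$ samples on a two-layer ReLU network of width $m_Q$ and projection radius $R_Q$, Huang et al. (2024, Lemma 2) quote Liu et al. (2019, Theorem 4.6) in the form
$$\mathbb E\,\mathbb E_{\sigma_t}[(Q_{\omega_t}-Q^{\pi_t})^2]=O\big(R_Q^2T_{\rm upd}^{-1/2}+R_Q^{5/2}m_Q^{-1/4}+R_Q^3m_Q^{-1/2}\big),\tag{5}$$
under their Assumptions 1 and 4 (realizability and regularity). The actor can be evaluated exactly by storing the critics and replaying (2) at the queried state. Only $T_\delta$ critics need to be stored.

**Corollary 3 (Sample Complexity).** *Suppose that (5) holds and the actor is evaluated from the stored critics. Under Assumption 1 and $C_1<\infty$, standard PPO-Clip finds a $\delta$-optimal policy with $\tilde O(\delta^{-4})$ samples and width $\tilde O(\delta^{-8})$. In the setting of Corollary 2, $\tilde O(\delta^{-6})$ samples suffice for every $\kappa$.*

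For comparison, the settings in Appendix D of Huang et al. (2024) amount to order $\delta^{-14}$ samples. They use a regression actor and do not assume $C_1<\infty$.

### 5.3 Understanding the Clipping Mechanism

**The Clipping Rule Determines the Rate.** The three orders in Corollary 1 cannot be improved, even with exact updates and even for the best iterate.

**Theorem 2 (Matching Lower Bounds).** *Fix $\kappa\in[0,1]$, $\epsilon\in(0,1]$ and $\gamma\in[1/2,1)$. Let $\delta$ be sufficiently small and $L=\log(1/\delta)$. There is a finite MDP on which the following hold for an exact critic and actor, every $\eta\le\epsilon/4$, and every $\Lambda\le\delta^{-2}$.*

*(i) We may take $C_\infty,C_1=O(H^2L)$ and $\Psi^2=C_\infty|\mathcal A|$. Moreover, $\log|\mathcal A|$ is $O(L)$ if $\kappa\in\{0,1\}$ and $O(L^2)$ otherwise.*

*(ii) No iterate $\pi_t$ is $\delta$-optimal for*
$$t<\frac{HL}{5}\times\begin{cases}L/(2\epsilon),&\kappa=1,\\ \log(L/3)/\log(2/\kappa),&0<\kappa<1,\\ 1,&\kappa=0.\end{cases}$$

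The parameters of Corollary 1 satisfy $\Lambda\le\delta^{-2}$ on these instances. For standard PPO-Clip, the two bounds therefore agree up to a numerical constant, at $\Theta(H\log^2(1/\delta)/\epsilon)$. For $\kappa<1$, they agree for fixed $\kappa$ and $\epsilon$.

Huang et al. (2024) find that $\epsilon$ affects only the pre-constant. This reflects their small steps, since no action is clipped when $2\Lambda<\log(1+\epsilon)$. When the clip is active, $\epsilon$ appears in the exponent of the rate.

**Large Steps Alone Do Not Suffice.** Without the clip, (2) becomes the KL mirror descent update of Liu et al. (2019) with step size $\Lambda$.

**Theorem 3 (The Unclipped Update).** *Let $\pi_{t+1}\propto\pi_t\exp(\Lambda_tA_{\omega_t})$ for a fixed schedule $0<\Lambda_0\le\Lambda_1\le\cdots$. For every $T\ge1$ and $\xi\in(0,1/e]$, there are an MDP with one state and two actions, and critics with on-policy mean squared error at most $\xi$, such that $C_\infty=C_1=1$, $\Psi^2=2$, and*
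$$\max_{t\in\{T,T+1\}}\{\mathcal L(\pi^*)-\mathcal L(\pi_t)\}\ge\frac1{4T\log(1/\xi)}.$$

Thus, for critic error polynomially small in $\delta$, the unclipped update needs $\tilde\Omega(1/\delta)$ iterations to become and remain $\delta$-optimal. Under the same assumptions, PPO-Clip needs $O(\log^2(1/\delta))$.

## 6 Concluding Remarks

The number of updates needed by generalized PPO-Clip is the value-iteration count $H\log(1/\delta)$ multiplied by the recovery time of the clipping rule. Our analysis has three limitations.

1. It covers the classifiers of Section 3, and not the log and root classifiers.
2. It does not show that a single two-layer actor can represent the clipped target. Theorem 1 carries that error explicitly, and Corollary 3 avoids it by storing critics.
3. Theorem 2 lets $\Psi$ and $|\mathcal A|$ grow with $1/\delta$. Whether standard PPO-Clip is faster when both stay bounded remains open.

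## References

Achiam, J.; Held, D.; Tamar, A.; and Abbeel, P. 2017. Constrained policy optimization. *ICML*.

Agarwal, A.; Kakade, S.; Lee, J.; and Mahajan, G. 2021. On the theory of policy gradient methods. *JMLR*.

Alfano, C.; Yuan, R.; and Rebeschini, P. 2023. A novel framework for policy mirror descent with general parameterization and linear convergence. *NeurIPS*.

Beck, A.; and Teboulle, M. 2003. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*.

Bhandari, J.; and Russo, D. 2021. On the linear convergence of policy gradient methods for finite MDPs. *AISTATS*.

Dai, Q.; et al. 2025. Non-asymptotic global convergence of PPO-Clip. arXiv:2512.16565.

Dai, Q.; Liu, Y.; and Wen, Z. 2026. High-probability global convergence of stochastic PPO-Clip with regularized policy objectives. arXiv:2612.14570.

Döring, L.; et al. 2026. Towards convergence of PPO: An approximate ascent approach. arXiv:2602.03386.

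Gaur, M.; et al. 2024. Closing the gap: Achieving global convergence (last iterate) of actor-critic under Markovian sampling with neural network parametrization. arXiv:2405.01843.

Huang, A.; et al. 2025. Correcting the mythos of KL-regularization. *ICLR*.

Huang, A.; et al. 2026. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467.

Huang, N.-C.; Hsieh, P.-C.; Ho, K.-H.; and Wu, I-C. 2024. PPO-Clip attains global optimality: Towards deeper understandings of clipping. *AAAI*. arXiv:2312.12065.

Huang, R.; Liu, J.; and Chen, C. 2026. Towards better training signal: Advantage clipped policy optimization. arXiv:2609.36816.

Jin, R.; Li, S.; and Wang, B. 2024. On stationary point convergence of PPO-Clip. *ICLR*.

Johnson, E.; Pike-Burke, C.; and Rebeschini, P. 2023. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*.

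Kakade, S.; and Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.

Liu, B.; Cai, Q.; Yang, Z.; and Wang, Z. 2019. Neural trust region/proximal policy optimization attains globally optimal policy. *NeurIPS*.

Schulman, J.; et al. 2017. Proximal policy optimization algorithms. arXiv:1707.06347.

Wang, Y.; He, H.; Tan, X.; and Gan, Y. 2019. Trust region-guided proximal policy optimization. *NeurIPS*.

Xiao, L. 2022. On the convergence rates of policy gradient methods. *JMLR*.

Yuan, R.; et al. 2023. Linear convergence of natural policy gradient methods with log-linear policies. *ICLR*.

# Appendix

## A Proofs of Propositions 1 and 2

### A.1 Proof of Proposition 1

Call an action *active* at step $k$ if the indicator in (1) equals one at $q_k$. Let $w_0\equiv1$, and multiply $w_k(a)$ by $e^{\eta A(a)}$ at each step where $a$ is active. Put
$$Z_k=\langle p,w_k\rangle,\qquad r_k=w_k/Z_k=q_k/p,\qquad m(a)=\epsilon p(a)^{\kappa-1}\ge\epsilon .$$
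Abbreviate $w=w_K$ and $Z=Z_K$.

An action with $A(a)>0$ is active exactly when $r_k(a)<1+m(a)$, and its weight is nondecreasing in $k$. All other weights are nonincreasing. Since $\langle p,A\rangle=0$,
$$G=\sum_aq(a)\Big(1-\frac1{w(a)}\Big)A(a)=\frac1Z\sum_ap(a)\,|w(a)-1|\,|A(a)|,\tag{6}$$
and every summand is nonnegative. In particular, $0\le G\le1$.

**Part (i).** We have $|\log w|\le\Lambda|A|$, and $z\mapsto(z-1)\log z$ is convex. By (6) and Jensen's inequality,
$$\Lambda G\ge\frac1Z\sum_ap(a)(w(a)-1)\log w(a)\ge\frac{(Z-1)\log Z}{Z}.\tag{7}$$

Splitting the actions by the sign of $A$ shows that $Z_k\le Z+1$ for every $k$. An action with $A(a)>0$ is active at step $0$. If $k$ is its last active step, then
$$w(a)\le e^\eta(1+m(a))Z_k.\tag{8}$$
The other actions have $w(a)\le1$. Since $e^\eta(1+m(a))\le3p(a)^{\kappa-1}$, every action satisfies
$$\frac{\max\{w(a),1\}}Z\le3p(a)^{\kappa-1}\Big(1+\frac1Z\Big).\tag{9}$$

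*Case $Z<1/3$.* By (7), $1/Z\le\frac32\Lambda G$. Then (9) gives $q\le4p^\kappa/Z\le6\Lambda Gp^\kappa$. Both claims follow, using $G\le1$ and $\langle q,f\rangle^2\le\langle q,f^2\rangle$.

*Case $Z\ge1/3$.* The right side of (9) is at most $12p^{\kappa-1}$, so $q\le12p^\kappa$. Also $|w-1|\le\max\{w,1\}|\log w|$, so $|w-1|/Z\le12\Lambda p^{\kappa-1}|A|$. Using $\langle p,f\rangle=0$, Cauchy–Schwarz and (6),
$$\langle q,f\rangle^2=\Big(\sum_ap\,\frac{w-1}Zf\Big)^2\le\sum_ap^{2-\kappa}\frac{(w-1)^2}{Z^2}\sum_ap^\kappa f^2\le12\Lambda G\sum_ap^\kappa f^2 .$$

**Part (ii).** We may assume $2G<x$. Let $j\in\{0,\dots,K\}$ be the smallest index such that $a$ is active at all steps $j,\dots,K-1$. Put $W=w(a)/w_j(a)=e^{\eta x(K-j)}\ge1$.

If $A(b)\le x/2$, then $w_j(b)/w(b)\ge W^{-1/2}$. If $A(b)>x/2$, then $w_j(b)\ge1$, so $w_j(b)/w(b)\ge W^{-1/2}/w(b)$. Therefore, by (6),
$$\frac{Z_j}{Z}=\sum_bq(b)\frac{w_j(b)}{w(b)}\ge W^{-1/2}\Big(1-\sum_{b:A(b)>x/2}q(b)\Big(1-\frac1{w(b)}\Big)\Big)\ge W^{-1/2}\Big(1-\frac{2G}x\Big).$$
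It follows that
$$r_K(a)=r_j(a)\,W\,\frac{Z_j}Z\ge r_j(a)\,W^{1/2}\Big(1-\frac{2G}x\Big).$$

If $j=0$, then $r_j(a)W^{1/2}=e^{\Lambda x/2}$. If $j\ge1$, then $a$ is inactive at step $j-1$. Since $Z_j\le e^\eta Z_{j-1}$,
$$r_j(a)\ge e^{-\eta}(1+m(a))\ge1+\frac{m(a)}2=\frac{\Phi(p(a))}{p(a)}.$$
The second inequality holds because $(1+m/2)/(1+m)\le1-\epsilon/4\le e^{-\eta}$ for $m\ge\epsilon$. ∎

### A.2 Proof of Proposition 2

For $\kappa=1$, use $\log(1+\epsilon/2)\ge\epsilon/3$. For $\kappa=0$, each step adds $\epsilon/2$.

For $0<\kappa<1$, measure the iterate in units of $(\epsilon/2)^{1/(1-\kappa)}$. The recursion becomes $z\mapsto z+z^\kappa$, starting from $z\ge y$.

- After $n=\lceil\log\log(4/y)/(1-\kappa)\rceil$ steps, $z\ge y^{\kappa^n}\ge1/e$.
- While $z\le1$, it at least doubles. Two more steps give $z\ge1$.
- For $z\ge1$, each step increases $z^{1-\kappa}$ by at least $(1-\kappa)z^\kappa(2z)^{-\kappa}\ge(1-\kappa)/2$.

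After $\lceil16/((1-\kappa)\epsilon)\rceil$ further steps, $z^{1-\kappa}>8/\epsilon$, so the original iterate exceeds $4$. ∎

## B Proof of Theorem 1

### B.1 Supporting Lemmas

The lemmas hold on every sample path. Write $V_t=V^{\pi_t}$ and define the following functions of the state:
$$G_t=\langle\widehat\pi_{t+1},A_{\omega_t}\rangle,\qquad b_t=\min\Big\{2,\ 6\Lambda\sum_a\pi_t^\kappa e_t^2+\zeta_t\Big\},\qquad\beta_t=(I-\gamma P^{\pi_{t+1}})^{-1}b_t .$$
Then $0\le\zeta_t\le b_t\le\beta_t\le2H$. At each state, the total variation distance between $\pi_{t+1}$ and $\widehat\pi_{t+1}$ is at most $\zeta_t$.

**Lemma 1 (State-Wise Improvement).** $V_{t+1}-V_t+\beta_t\ge G_t/2$.

*Proof.* Since $\langle\pi_t,e_t\rangle=0$, Proposition 1(i) and the AM–GM inequality give
$$\langle\widehat\pi_{t+1},e_t\rangle\le G_t/2+6\Lambda\sum_a\pi_t^\kappa e_t^2 .$$
Because $Q^{\pi_t}\in[0,1]$, we have
$$\langle\pi_{t+1},A^{\pi_t}\rangle\ge G_t-\langle\widehat\pi_{t+1},e_t\rangle-\zeta_t .$$
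Also $\langle\pi_{t+1},A^{\pi_t}\rangle\ge-1\ge G_t/2-2$. Hence $\langle\pi_{t+1},A^{\pi_t}\rangle\ge G_t/2-b_t$. The claim follows from $G_t\ge0$ and the performance difference identity
$$V_{t+1}-V_t=(I-\gamma P^{\pi_{t+1}})^{-1}\langle\pi_{t+1},A^{\pi_t}\rangle.\qquad∎$$

**Lemma 2 (Error Propagation).** $\mathbb E_\mu\beta_t\le H\,\mathcal E(\mathbb E_{\nu_t}b_t)$.

*Proof.* We have $\mathbb E_\mu\beta_t=H\,\mathbb E_{\nu_{t+1}}b_t$, so the bound involving $C_1$ is immediate.

Let $\widehat\nu$ and $\widehat P$ be the visitation distribution and kernel of $\widehat\pi_{t+1}$. The definition of the visitation distributions gives
$$(\nu_{t+1}-\widehat\nu)(I-\gamma P^{\pi_{t+1}})=\gamma\widehat\nu(P^{\pi_{t+1}}-\widehat P).$$
Apply both sides to $\beta_t$. Since $(P^{\pi_{t+1}}-\widehat P)\beta_t\le2H\zeta_t\le2Hb_t$,
$$\mathbb E_{\nu_{t+1}}b_t\le(1+2\gamma H)\mathbb E_{\widehat\nu}b_t\le2H\,\mathbb E_{\widehat\nu}b_t .$$

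Fix $k\in\mathbb N$ and $B\ge1$. A state-action pair with $\widehat\pi_{t+1}/\pi_t>B$ has $\pi_t<1/B$. By Proposition 1(i), it then has $\widehat\pi_{t+1}\le12\Lambda B^{-\kappa}$. A trajectory of $\widehat\pi_{t+1}$ therefore uses such a pair in its first $k$ steps with probability at most $12k|\mathcal A|\Lambda B^{-\kappa}$.

A prefix of at most $k$ steps that uses no such pair has likelihood ratio at most $B^k$ relative to $\pi_t$. The times from $k$ onward carry weight $\gamma^k$ in $\widehat\nu$. As $b_t\le2$,
$$\mathbb E_{\widehat\nu}b_t\le B^k\mathbb E_{\nu_t}b_t+24k|\mathcal A|\Lambda B^{-\kappa}+2\gamma^k.\qquad∎$$

**Lemma 3 (Progress Over One Recovery Time).** *Let $N=N_\kappa(y)$ and $\mathcal W=\{u,\dots,u+N-1\}$. Put $\beta=\sum_{t\in\mathcal W}\beta_t$, $D=V_{u+N}-V_u+\beta$ and $\lambda=2\log(5/y)/\Lambda$. For every $(s,a)$,*
$$A^{\pi_u}(s,a)\le9D(s)+\lambda+2\beta(s)+\gamma(\mathcal P\beta)(s,a)+\sum_{t\in\mathcal W}|e_t(s,a)|+\mathbf 1\{\pi_u(a|s)<y\}.$$

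*Proof.* By Lemma 1, $D$ is a sum of nonnegative terms $V_{t+1}-V_t+\beta_t$. Hence
$$\sum_{t\in\mathcal W}G_t\le2D,\qquad-\beta\le V_t-V_u\le D\quad(t\in\mathcal W).\tag{10}$$
All terms on the right side of the claim are nonnegative, and $A^{\pi_u}\le1$. We may therefore assume that $\pi_u(a|s)\ge y$ and $\beta(s)\le1/2$. The latter implies $\sum_{t\in\mathcal W}\zeta_t(s)\le1/2$.

Let $x=\min_{t\in\mathcal W}A_{\omega_t}(s,a)$. We claim that $x\le8D(s)+\lambda$. Suppose not, and put
$$c_n=\prod_{t=u}^{u+n-1}\Big(1-\frac{2G_t(s)}x\Big)(1-\zeta_t(s)),\qquad p_n=\pi_{u+n}(a|s).$$
By (10), $\sum_{t\in\mathcal W}2G_t(s)/x\le1/2$. Thus $1/4\le c_n\le1$ for $n\le N$. Also $e^{\Lambda x/2}\ge5/y$. Proposition 1(ii) and the definition of $\zeta_t$ give
$$p_{n+1}\ge\frac{c_{n+1}}{c_n}\min\{\Phi(p_n),\,5p_n/y\}.$$

We show by induction that $p_n\ge c_n\Phi^n(y)$, which holds for $n=0$. The map $\Phi$ is increasing and satisfies $\Phi(cz)\ge c\Phi(z)$ for $c\in(0,1]$. Since $\Phi^n(y)\ge y$, the induction hypothesis gives
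$$p_{n+1}\ge c_{n+1}\min\{\Phi^{n+1}(y),5\}.$$
The minimum cannot equal $5$, because $5c_{n+1}>1$. This completes the induction. But then $p_N\ge\Phi^N(y)/4>1$, a contradiction.

Hence some $t\in\mathcal W$ satisfies $A^{\pi_t}(s,a)\le8D(s)+\lambda+|e_t(s,a)|$. Finally, (10) gives
$$A^{\pi_u}(s,a)\le A^{\pi_t}(s,a)+D(s)+\gamma(\mathcal P\beta)(s,a).\qquad∎$$

### B.2 Completing the Proof

Let $\Delta_t=V^*-V_t\in[0,1]$. The Bellman equation for $\pi^*$ gives $\langle\pi^*,A^{\pi_u}\rangle=\Delta_u-\gamma P^*\Delta_u$. Average Lemma 3 over $a\sim\pi^*(\cdot|s)$ and substitute $D=\Delta_u-\Delta_{u+N}+\beta$. This yields
$$\Delta_{u+N}\le M\Delta_u+\frac{\lambda+h_u}9,\qquad M=\frac{8I+\gamma P^*}9,\tag{11}$$
where
$$h_u=11\beta+\gamma P^*\beta+\Big\langle\pi^*,\ \sum_{t\in\mathcal W}|e_t|+\mathbf 1\{\pi_u<y\}\Big\rangle\ge0 .$$

We bound the mean of $h_u$ under $\nu^*$. Since $\gamma\nu^*P^*\le\nu^*\le C_\infty\mu$, its first two terms contribute at most $12C_\infty\mathbb E_\mu\beta$. By Cauchy–Schwarz and Assumption 1,
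$$\mathbb E_{\sigma^*}|e_t|\le\Psi\big(\mathbb E_{\sigma_t}e_t^2\big)^{1/2},\qquad\sigma^*(\pi_u<y)\le\Psi\,\sigma_u(\pi_u<y)^{1/2}\le\Psi\sqrt{|\mathcal A|y}.$$
Apply Lemma 2, and then Jensen's inequality to $\mathcal E$ and to the square root:
$$\mathbb E\,\mathbb E_{\nu^*}h_u\le12C_\infty HN\,\mathcal E(6\Lambda\xi_\kappa+\zeta)+N\Psi\sqrt{\xi_1}+\Psi\sqrt{|\mathcal A|y}.\tag{12}$$

The operator $M$ is positive, with $M\mathbf 1=(1-\frac1{9H})\mathbf 1$. Each $M^j$ is a convex combination of powers of $\gamma P^*$, so
$$\mu M^j\le\mu\sum_{i\ge0}(\gamma P^*)^i=H\nu^* .$$
Iterating (11) over the last $J$ windows therefore gives
$$\mathbb E_\mu\Delta_T\le e^{-J/(9H)}+H\lambda+\frac H9\sum_{j=1}^J\mathbb E_{\nu^*}h_{T-jN}.$$
Take expectations, insert (12), and use $\mathcal L(\pi^*)-\mathcal L(\pi_T)\le C_\infty\mathbb E_\mu\Delta_T$. This proves (4). ∎

## C Proofs of the Corollaries

**Proof of Corollary 1.** The stated parameters give $\Lambda\ge1$. Each of the first three terms of (4), including the factor $C_\infty$, is at most $\delta/4$. It remains to ensure that
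$$C_\infty HJN\Big(\Psi\sqrt{\xi_1}+2C_\infty H\,\mathcal E(6\Lambda\xi_\kappa+\zeta)\Big)\le\delta/4.\tag{13}$$

In case (a), the left side tends to zero with $(\xi_1,\zeta)$, by (3) and the properties of $\mathcal E$. In case (b), use $\mathcal E(x)\le C_1x$, $\xi_1\le\xi_\kappa$, $JN=\tilde O(1)$ and $\Lambda=\tilde O(1/\delta)$.

The table follows from Proposition 2, since $J=O(HL_1)$ and $\log(4/y)=O(L_2)$. ∎

**Proof of Corollary 2.** Every policy satisfies $\mu/H\le\nu_\pi\le C\mu$, so we may take $C_\infty=C_1=CH$. The mixture gives $\pi_t\ge\rho/|\mathcal A|$ and $\zeta\le\rho$. Hence Assumption 1 holds with $\Psi^2=CH|\mathcal A|/\rho$, and $\xi_\kappa\le|\mathcal A|\xi_1/\rho$.

Let $X=4CH|\mathcal A|/(\epsilon\delta)$ and
$$\rho=\frac{c\,\epsilon\,\delta}{C^3H^6\log^2X}.$$
Use the parameters of Corollary 1 with the above $\Psi$. For fixed $\kappa$, we have $J=O(H\log X)$ and $N=O(\epsilon^{-1}\log(X/c))$.

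The contribution of $\zeta$ to (13) is at most $2C^3H^5JN\rho=O(c\log(e/c)\,\delta)$. This is at most $\delta/8$ for a small constant $c=c(\kappa)$. The remaining contribution is $\tilde O(\sqrt{\xi_1/\delta}+\xi_1/\delta^2)$, which is at most $\delta/8$ when $\xi_1$ is below a threshold of order $\tilde\Theta(\delta^3)$. ∎

**Proof of Corollary 3.** At each state, $e_t$ is the centered version of $Q_{\omega_t}-Q^{\pi_t}$ under $\pi_t$. Thus (5) bounds $\xi_1$, and $\xi_1\le\xi$ is achieved with $T_{\rm upd}=O(\xi^{-2})$ and $m_Q=O(\xi^{-4})$.

For the first claim, $\zeta=0$ and Corollary 1(b) allows $\xi=\tilde\Theta(\delta^2)$. For the second, Corollary 2 allows $\xi=\tilde\Theta(\delta^3)$. In both cases there are $\tilde O(1)$ iterations. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 2

**Construction.** Let $n=\lfloor HL/4\rfloor$. The states are $s_0,\dots,s_n$ and $\bot$, and $\mu$ is uniform. The states $s_0$ and $\bot$ are absorbing. The reward is $1-\gamma$ at $s_0$ and zero elsewhere. At $s_i$ with $i\ge1$, action $1$ leads to $s_{i-1}$ and every other action leads to $\bot$. Let $\pi^*$ always take action $1$. Choose $|\mathcal A|$ and an integer $N'$ as follows.

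| Classifier | Number of actions | $N'$ |
|---|---|---|
| $\kappa=1$ | $\lceil e\delta^{-4}\rceil$ | $\lfloor L/(2\epsilon)\rfloor$ |
| $0<\kappa<1$ | $\lceil e^{1+L^2}\rceil$ | $\lfloor\log(L/3)/\log(2/\kappa)\rfloor$ |
| $\kappa=0$ | $\lceil e\delta^{-4}\rceil$ | $0$ |

For small $\delta$, we have $n\ge HL/5$, $n(N'+1)\le1/\delta$ and $\delta\le\epsilon/4$.

**One update.** Fix $i\ge1$. Write $p=\pi_t(1|s_i)$, $p'=\pi_{t+1}(1|s_i)$ and $Y=\gamma V_t(s_{i-1})$. Action $1$ has advantage $(1-p)Y$, and the others have advantage $-pY$. Hence $p'\ge p$, and $Z_K\ge e^{-\Lambda pY}Z_k$ for every $k$. Together with $w(1)\le e^{\Lambda(1-p)Y}$ and (8), this gives
$$p'\le e^{\Lambda Y}p,\qquad p'\le e^{\eta+\Lambda p}(p+\epsilon p^\kappa).\tag{14}$$

Every visitation distribution gives each state mass at least $1/(H(n+2))$. Also $\pi_t(1|s)\ge1/|\mathcal A|$ at every state. This proves (i), with $C_\infty=C_1=H(n+2)$.

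**Slow recovery.** We claim that if $p\le e/|\mathcal A|$, then $p$ stays at most $\delta^3$ through the next $N'$ updates. For $\kappa=0$ this is immediate. Otherwise, while $p\le\delta^3$, the second bound in (14) gives $p'\le e^{\epsilon/2}(p+\epsilon p^\kappa)$.

- If $\kappa=1$, then $p'\le e^{2\epsilon}p$, and $\delta^4e^{2\epsilon N'}\le\delta^3$.
- If $0<\kappa<1$ and $\delta$ is small, then $p'\le4p^\kappa\le p^{\kappa/2}$, and $(\kappa/2)^{N'}L^2\ge3L$.

This proves the claim.

**Induction along the chain.** We show that $\pi_t(1|s_i)\le\delta^3$ for all $t<i(N'+1)$. For $i=1$, this is the preceding claim.

Let $i\ge2$. For $t<(i-1)(N'+1)$, we have $Y\le\pi_t(1|s_{i-1})\le\delta^3$. By the first bound in (14), each of these updates multiplies $\pi_t(1|s_i)$ by at most $e^\delta$. This probability is therefore at most $e/|\mathcal A|$ up to time $(i-1)(N'+1)$. The preceding claim completes the induction.

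Finally, $\gamma^n\ge e^{-2n/H}\ge\sqrt\delta$. For $t<n(N'+1)$ and small $\delta$,
$$\mathcal L(\pi^*)-\mathcal L(\pi_t)\ge\nu^*(s_n)\,\gamma^n(1-\delta^3)\ge\frac{\sqrt\delta\,(1-\delta^3)}{H(n+2)}>\delta.\qquad∎$$

### D.2 Proof of Theorem 3

Let $\gamma=1/2$, and give the two actions rewards $d\le1/2$ and $0$. If $z_t$ is the log-odds of the better action, then the suboptimality is $2d/(1+e^{z_t})$. Put $S=\sum_{t<T}\Lambda_t$ and $l=\log(1/\xi)\ge1$. Use exact critics before time $T$, so that $z_T=dS$.

If $S\le2Tl$, take $d=1/(2Tl)$. Then $z_T\le1$, and $\pi_T$ has suboptimality at least $1/(4Tl)$.

If $S>2Tl$, take $d=1/(2T)$. Then $z_T>l$, so the worse action has probability at most $\xi$. Since $S\le T\Lambda_T$, we have $z_T/\Lambda_T\le1/2$. At time $T$, let the critic output $(0,z_T/\Lambda_T)$. Its mean squared advantage error is
$$\pi_T(1)\pi_T(2)\,(d+z_T/\Lambda_T)^2\le\xi .$$
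The update gives $z_{T+1}=0$, so $\pi_{T+1}$ has suboptimality $1/(2T)$.

With exact critics at all other times, $z_t\ge0$ throughout. Thus Assumption 1 holds with $\Psi^2=2$. ∎

**Remark D.1.** The same MDP shows that the long inner loop is necessary. With an exact critic, one EMDA step, clipped or not, raises the log-odds by at most $\eta d$. Taking $d=2\delta\le1/2$ shows that $\delta$-optimality requires $TK\eta>1/(2\delta)$. The total number of EMDA steps in Corollary 1 is therefore optimal in $\delta$ up to logarithmic factors.

## E Supplementary Related Works

**Global Convergence of PPO.** The algorithm, hinge-loss framework and concentrability condition used here are due to Huang et al. (2024), who build on Liu et al. (2019). Dai et al. (2025) and Dai, Liu, and Wen (2026) analyze regularized PPO-Clip with tabular softmax policies. The contraction constant in the latter work can be exponentially small in the inverse regularization weight. A. Huang et al. (2026) analyze PPO with KL regularization, reference resets and wide clipping thresholds, and identify loss of coverage as an obstacle to policy optimization. R. Huang, Liu, and Chen (2026) study clipping of advantages, which is a different mechanism. To our knowledge, none of these works gives a super-polynomial rate for unregularized PPO-Clip with function approximation.

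**Policy Mirror Descent.** Exact natural policy gradient converges at rate $O(1/T)$ (Agarwal et al. 2021), and linearly with increasing step sizes (Xiao 2022). Yuan et al. (2023) and Alfano, Yuan, and Rebeschini (2023) extend the linear rate to function approximation. The latter also obtain $\tilde O(\delta^{-4})$ samples for shallow networks. Their Assumption (A2) requires coverage of the state-action distribution of $\pi_{t+1}$. Proposition 1(i) supplies the action-level control that replaces this requirement here. Smaller sample bounds are known for other actor-critic methods under different assumptions (e.g., Gaur et al. 2024), and Corollary 3 is not claimed to improve on those.

**Proof Techniques.** Comparison with a damped Bellman update goes back to Kakade and Langford (2002) and Bhandari and Russo (2021). Absorbing estimation error into a $\chi^2$ term is familiar from methods with explicit $\chi^2$ regularization (A. Huang et al. 2025). The perturbation identity in Lemma 2 appears in Achiam et al. (2017). Chain MDPs are a standard source of lower bounds (Agarwal et al. 2021; Johnson, Pike-Burke, and Rebeschini 2023).
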